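# Approximately Stationary Solutions of Bilevel Programs with a Convex Lower Level in Smoothed Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider bilevel programs whose lower level is convex but may have several optimal solutions, so that the leader's objective function may be discontinuous. The lower level feasible sets are uniformly bounded and satisfy a uniform Slater-type condition. The upper level has a convex feasible set and a Lipschitz objective that is bounded below. One small random linear term is added to the lower level objective. We show that a randomized bundle-type algorithm then finds, with high probability, a point which is approximately stationary in Goldstein's sense for both the optimistic and the pessimistic version of the perturbed problem. The expected number of oracle calls is polynomial in the dimensions and the inverse tolerances, and logarithmic in the inverse size of the perturbation. No second order condition, rank condition or error bound is used. We also determine how small the Tikhonov parameter must be in the worst case, up to a constant factor in its logarithm. It must be exponentially small in the leader's dimension, even after the perturbation and for smooth data with polynomially bounded constants.

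**Keywords:** bilevel programming, parametric optimization, bundle algorithm, regularization, smoothed analysis

## 1. Introduction

We study the bilevel programming problem

$$\text{“}\min_y\text{”}\ \{F(x,y): y\in Y,\ x\in\Psi(y,a)\},\tag{1}$$

where $Y\subseteq\mathbb R^m$ is closed and convex and $\Psi(y,a)\subseteq\mathbb R^n$ is the solution set of the convex problem

$$\min_x\{f(x,y)+a^Tx: g(x,y)\le0\}.\tag{2}$$

The vector $a$ is a perturbation of the data. It is drawn once and is then part of the problem. Since (2) can have several solutions, the leader's objective may be any function $\phi$ between the optimistic and the pessimistic function

$$\phi_o(y)=\min_{x\in\Psi(y,a)}F(x,y),\qquad \phi_p(y)=\max_{x\in\Psi(y,a)}F(x,y).$$

Both are in general discontinuous. Dempe [11] replaced (2) by

$$\min_x\{f(x,y)+a^Tx+\alpha\|x\|^2: g(x,y)\le 0\},\qquad\alpha>0,\tag{3}$$

which has a unique solution $x_\alpha(y)$, and applied a bundle algorithm to

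$$\min_y\{G_\alpha(y):=F(x_\alpha(y),y): y\in Y\}.\tag{4}$$

He obtained stationarity for (1) under two rank conditions, provided that the lower level solution is strongly stable, hence unique, around the stationary points. This leaves two questions. Can stationary solutions be computed when non-uniqueness occurs at the points of interest? And how should $\alpha$ be chosen?

Solla and Royset [22] removed the rank conditions by a second regularization and gradient sampling. Their convergence results are asymptotic and need a second order condition at the limit point, or $\phi_o=\phi_p$ near it. Complexity bounds for $\phi_o$ or $\phi_p$ are known under Polyak–Łojasiewicz conditions or error bounds, which make these functions Lipschitz continuous [6, 7, 18]. For general convex lower levels, Lu and Mei [17] bound the work needed for approximate KKT points of a reformulation. Chen, Xu and Zhang [7] show that zero-respecting first order methods have no dimension-free guarantee for $\phi_o$ itself.

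Random linear perturbations of a strongly convex lower level are used in [15]. Jiang et al. [14] smooth a discontinuous objective arising from an unconstrained nonconvex lower level. They bound the lower level work under an assumption on the type of its singularities.

We answer both questions in the setting of smoothed analysis [23], under the assumptions of Section 2.

1. A $(\delta,\varepsilon)$-stationary point of all functions between $\phi_o$ and $\phi_p$ can be computed, with high probability, by an expected number of
$$\tilde O\big(n^2m^3\ell^2R^2\Delta\,(\delta\varepsilon)^{-3}\big)$$
oracle calls (Theorem 5.2). Here $\ell$ is a Lipschitz constant of $F$, $R$ bounds the lower level feasible sets, and $\Delta$ bounds the initial gap. The size of the perturbation enters only the suppressed logarithms. The lower level data need only be continuous in $y$. The parameter $\alpha$ is chosen by a verifiable test.

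2. For polynomially bounded constants, a fixed $\alpha$ with $\ln(1/\alpha)$ of order $m$ times a logarithm is sufficient (Corollary 5.3). This order is also necessary. There are smooth problems for which, at larger $\alpha$ and for every $|a|\le1$, problems (1) and (4) have no approximately stationary point in common (Theorem 6.1).

To our knowledge, the first result is the first polynomial bound for stationarity of $\phi_o$ or $\phi_p$ with a general convex lower level. The second shows why the perturbation does not simply supply a good error bound: all stationary points can lie where the lower level is exponentially ill-conditioned. The complexity bound concerns the perturbed problem. We do not claim that its stationary points are close to those for $a=0$.

## 2. Locating the lower level optimal solutions

Fix tolerances $\delta,\varepsilon>0$ and a starting point $z^0\in Y$. Let $\mathcal B$ denote the closed unit ball, $U=\{y:\operatorname{dist}(y,Y)<\delta\}$, and $X(y)=\{x:g(x,y)\le0\}$. We use the following assumptions.

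**(C)** The functions $f,g_1,\dots,g_p$ are continuous on $\mathbb R^n\times U$ and convex in $x$, and $X(y)\subseteq R\mathcal B$ for all $y\in U$.

**(MF)** For each $y\in U$, the system $g(x,y)<0$ has a solution, and $X(y)$ contains a ball of radius $r>0$.

**(V)** For each $y\in U$ and each value of $a$ under consideration, the objective of (2) varies by at most $V>0$ on $X(y)$.

**(L)** On $R\mathcal B\times U$, the function $F$ is bounded below and
$$|F(x,y)-F(x',y')|\le\ell(\|x-x'\|+\|y-y'\|).$$

Let $\Delta>0$ be an upper bound for $F(x,y)-\inf_{R\mathcal B\times U}F$ over $\|x\|\le R$, $\|y-z^0\|<\delta$. For the perturbation we use the bounded density model, cf. [3]:

**(P)** The components of $a$ are independent bounded random variables with densities at most $1/\sigma$.

An example is the uniform distribution on $[0,\sigma]^n$.

Under (C) and (MF), the mapping $\Psi$ has nonempty values and a closed graph over $U\times\mathbb R^n$ [2]. Hence $\phi_o$ is lower semicontinuous, $\phi_p$ is upper semicontinuous, and $G_\alpha$ is continuous. The perturbation does not remove the difficulty of the problem.

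*Example 2.1* (cf. [11, Example 2.2]). Let $f(x,y)=xy$, $X(y)=[-1,1]$, $Y=\mathbb R$ and $F(x,y)=|y-2|-2x$. For every $|a|\le1$, the global minimizer of $\phi_o$ is $y=-a$. There $\Psi(y,a)=[-1,1]$ and $\phi_o$ jumps. □

Call $x\in X(y)$ *$\gamma$-optimal for $a$* if its objective value in (2) exceeds the optimal value by at most $\gamma$. If $x'$ is $\gamma'$-optimal for $a'$ and $x''$ is $\gamma''$-optimal for $a''$, then adding the two defining inequalities gives

$$(a'-a'')^T(x'-x'')\le\gamma'+\gamma''.\tag{5}$$

This yields a test of whether $\alpha$ is small enough at a given $y$. Let $\eta>0$ be the required accuracy in $x$, and let $e_i$ be the $i$th unit vector.

**Test** $T(y,\alpha)$. Set $\beta=24nR^2\alpha/\eta$. For $i=1,\dots,n$, compute points $x^{\pm i}\in X(y)$ which solve (3), with $a\pm\beta e_i$ in place of $a$, up to an error $\alpha R^2$ in the objective value. The test is passed if

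$$\sum_{i=1}^n\big(x^{-i}_i-x^{+i}_i\big)\le\tfrac23\eta .$$

**Theorem 2.2.** *Assume (C) and (MF).*

1. *If $T(y,\alpha)$ is passed, then the set of $2\alpha R^2$-optimal points of (2) has diameter at most $\eta$. This set contains $\Psi(y,a)$ and every feasible point solving (3) up to the error $\alpha R^2$.*
2. *There are sets $Z_\alpha(a)\subseteq U$, jointly Borel in $(y,a)$, such that the test is passed whenever $y\notin Z_\alpha(a)$. Under (P), each fixed $y\in U$ satisfies*
$$\mathbb P\{y\in Z_\alpha(a)\}\le\frac{384\,n^2R^3\alpha}{\sigma\eta^2}.\tag{6}$$
3. *Under (P), almost surely $\Psi(y,a)$ is a singleton for almost all $y\in U$.*

**Proof:** Put $\gamma=2\alpha R^2$, so that $\gamma/\beta=\eta/(12n)$. Since $0\le\alpha\|x\|^2\le\alpha R^2$ on $X(y)$, a solution of (3) with error $\alpha R^2$ is $\gamma$-optimal for (2). In particular, $x^{\pm i}$ is $\gamma$-optimal for $a\pm\beta e_i$. By (5), every $x$ which is $\gamma$-optimal for $a$ lies in the box

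$$x_i^{+i}-2\gamma/\beta\le x_i\le x_i^{-i}+2\gamma/\beta,\qquad i=1,\dots,n.\tag{7}$$

If the test is passed, the side lengths add up to at most $2\eta/3+4n\gamma/\beta=\eta$. This proves the first assertion.

Let $\bar x_i(y,a)=\max\{x_i:x\in\Psi(y,a)\}$. This function is upper semicontinuous and has values in $[-R,R]$. By (5) it is nonincreasing in $a_i$. Define

$$D_i=\bar x_i(y,a-2\beta e_i)-\bar x_i(y,a+2\beta e_i)\ge0,\qquad Z_\alpha(a)=\Big\{y:\sum_iD_i>\eta/2\Big\}.$$

Applying (5) to $x^{\pm i}$ and an exact solution for $a\pm2\beta e_i$ gives

$$x_i^{+i}\ge\bar x_i(y,a+2\beta e_i)-\gamma/\beta,\qquad x_i^{-i}\le\bar x_i(y,a-2\beta e_i)+\gamma/\beta .$$

Outside $Z_\alpha(a)$, the sum in the test is therefore at most $\eta/2+\eta/6=2\eta/3$.

By monotonicity, $\int_{\mathbb R}D_i\,da_i\le4\beta\cdot2R$. Hence $\mathbb E D_i\le8R\beta/\sigma$, and Markov's inequality gives (6).

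Finally, $\operatorname{diam}\Psi(y,a)>\eta$ implies $y\in Z_\alpha(a)$ for all $\alpha>0$. For fixed $y$ and $\eta$ this event has probability zero by (6). Fubini's theorem gives the third assertion. □

Coordinatewise monotonicity is used in a similar way in the analysis of follow-the-perturbed-leader methods [1, 24]. Note that (6) holds only for points $y$ chosen independently of $a$. The iterates of an algorithm depend on $a$, and Example 2.1 shows that they can be attracted to $Z_\alpha(a)$.

We count the following *oracle calls*. At $(x,y)$, the oracle returns a subgradient in $x$ of a violated constraint if there is one. Otherwise it returns $F(x,y)$ together with the value and a subgradient in $x$ of the objective of (2).

We use a standard fact about cutting plane methods ([25], see also [4, Chapter 2]). Suppose a convex body lies in $R\mathcal B$ and contains a ball of radius $r$, and a convex function varies by at most $W$ on it. Then a feasible point with objective error at most $\kappa W$, $0<\kappa\le1/2$, can be found with

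$$O\big(n\ln(nR/(r\kappa))\big)\tag{8}$$

oracle calls and polynomially many arithmetic operations.

## 3. Generalized gradients of the discontinuous objective function

We combine Goldstein's subdifferential [13] with the averaged gradients of Ermoliev, Norkin and Wets [12]. Write $B_\delta(z)$ for the open ball of radius $\delta$ around $z$.

**Definition 3.1.** Let $\phi$ be measurable and locally bounded on $U$, and let $z\in Y$. The closed convex set $\partial_\delta\phi(z)$ is the closure of the set of vectors

$$-\int\phi(y)\nabla w(y)\,dy,$$

where $w$ ranges over the Lipschitz probability densities with compact support in $B_\delta(z)$. The point $z$ is *$(\delta,\varepsilon)$-stationary* for $\phi$ if some $v\in\partial_\delta\phi(z)$ satisfies

$$v^T(y-z)\ge-\delta\varepsilon\quad\text{for all }y\in Y\text{ with }\|y-z\|\le\delta .$$

For $Y=\mathbb R^m$ the last condition reads $\|v\|\le\varepsilon$. Changing $\phi$ on a null set does not affect stationarity. The next theorem relates the definition to the usual ones.

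**Theorem 3.2.**

1. *If $\phi(y+td)\le\phi(y)+ct$ whenever $t>0$ and $y,y+td\in B_\delta(z)$, then $v^Td\le c$ for all $v\in\partial_\delta\phi(z)$.*
2. *If $\phi$ is lower semicontinuous, then $\partial_\delta\phi(z)$ is contained in the closed convex hull of the Fréchet subgradients of $\phi$ at points of $B_\delta(z)$.*
3. *If $\phi$ is locally Lipschitz, then $\partial_\delta\phi(z)$ equals the closed convex hull of the Clarke subgradients at points of $B_\delta(z)$.*

**Proof:** For small $t>0$,

$$\int\phi(y)\,\frac{w(y-td)-w(y)}t\,dy=\int\frac{\phi(y+td)-\phi(y)}t\,w(y)\,dy\le c.$$

Dominated convergence gives the first assertion.

For the second, recall the mean value inequality [9, Chapter 3]. If $c'<\phi(y')-\phi(y)$, then arbitrarily close to the segment $[y,y']$ there is a point with a Fréchet subgradient $v$ satisfying $v^T(y'-y)>c'$. So if all subgradients in the ball satisfy $v^Td\le c$, the hypothesis of the first assertion holds. The separation theorem completes the argument.

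In the Lipschitz case, $-\int\phi\nabla w=\int w\nabla\phi$, which gives one inclusion. Concentrating $w$ shows that $\partial_\delta\phi(z)$ contains $\nabla\phi(y)$ at all Lebesgue points of $\nabla\phi$ in the ball. The gradient formula [8, Theorem 2.5.1] gives the other inclusion. □

Thus, for $Y=\mathbb R^m$, there is no unit direction along which $\phi$ decreases at a fixed rate greater than $\varepsilon$ throughout the ball around a stationary point. If $\delta,\varepsilon\to0$, each accumulation point of such points near which $\phi$ is Lipschitz is Clarke stationary.

We need one special density. Let $\rho=\delta/3$ and

$$w(h)=\frac{m+1}{\operatorname{vol}(\rho\mathcal B)}\max\Big\{0,1-\frac{\|h\|}\rho\Big\},\qquad\bar\phi(y)=\int\phi(y+h)w(h)\,dh .$$

Then $\bar\phi$ is continuously differentiable near $Y$. For $h$ uniformly distributed in $\rho\mathcal B$, differentiation of $w$ and symmetry give

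$$\nabla\bar\phi(y)=\mathbb E\Big[\frac{m+1}{2\rho}\big(\phi(y+h)-\phi(y-h)\big)\frac h{\|h\|}\Big].\tag{9}$$

By definition, $\nabla\bar\phi(y)\in\partial_\delta\phi(z)$ whenever $\|y-z\|\le\rho$. It will be essential that the points $y\pm h$ have a bounded density.

## 4. A bundle algorithm

Let $\theta\in(0,1)$ be the permitted error probability. Set

$$M=\frac{(m+1)\ell(R+\rho)}\rho,\qquad\eta=\frac{\rho\varepsilon}{16(m+1)\ell},\qquad S=\Big\lceil\frac{8\Delta}{\rho\varepsilon}\Big\rceil,$$

$$\theta'=\min\Big\{\frac\theta{2S},\frac\varepsilon{32(M+\varepsilon)}\Big\},\qquad K=\Big\lceil2048\frac{M^2}{\varepsilon^2}\ln\frac4{\theta'}\Big\rceil,\qquad N=4SK .$$

Function values are computed by the following rule, which does not use $\sigma$.

**Evaluation at $y$:**

**Step 1:** Set $\kappa=\min\{r,\eta\}/(48nR)$.

**Step 2:** Set $\alpha=\kappa V/R^2$ and perform $T(y,\alpha)$. If it is not passed, set $\kappa:=\kappa^2$ and repeat Step 2.

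**Step 3:** Compute $\hat x\in X(y)$ solving (3) up to the error $\alpha R^2$. Return $\hat\phi(y)=F(\hat x,y)$. □

By Theorem 2.2, a returned value is within $\ell\eta$ of every number in $[\phi_o(y),\phi_p(y)]$.

The algorithm has the null steps, serious steps and trust region of a bundle method. It differs from the method in [11]: its model is a single aggregate of sampled gradients, and the serious step is chosen at random. The direction finding adapts the conversion from online learning to nonconvex optimization of Cutkosky, Mehta and Orabona [10], here with dual averaging [20]. For Lipschitz functions, this conversion was combined with two-point gradient estimates in [16].

**Bundle algorithm:**

**Step 0:** Set $z=z^0$ and $s=0$.

**Step 1** (null steps)**:** Set $D=\{d:\|d\|\le\rho,\ z+d\in Y\}$ and $u=M\sqrt K/\rho$. For $k=1,\dots,K$, let $d^k$ minimize

$$\sum_{j<k}(v^j)^Td+u\,d^Td/2\tag{10}$$

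over $D$. Draw $t^k\in[0,1]$ and $h^k\in\rho\mathcal B$ uniformly and independently. Set $y^k=z+t^kd^k$ and

$$v^k=\frac{m+1}{2\rho}\big(\hat\phi(y^k+h^k)-\hat\phi(y^k-h^k)\big)\frac{h^k}{\|h^k\|}.$$

**Step 2:** Set $\bar v=K^{-1}\sum_kv^k$. If $\min_{d\in D}\bar v^Td\ge-\rho\varepsilon/2$, stop and return $z$.

**Step 3** (serious step)**:** Draw $k$ uniformly from $\{1,\dots,K\}$. Set $z:=z+d^k$ and $s:=s+1$. Go to Step 0 if $s=S$, and to Step 1 otherwise. □

The auxiliary problems over $D$ need no oracle calls. For $Y=\mathbb R^m$ they have explicit solutions.

## 5. Complexity of the bundle algorithm

Throughout this section, (C), (MF), (V) and (L) hold. We first fix $a$ and allow any measurable evaluation rule which, at each $y$, either never returns or returns a number in $F(R\mathcal B,y)$. A measurable function $\phi$ is *admissible* for the rule if $\phi(y)\in F(R\mathcal B,y)$ for all $y\in U$ and every returned value is within $\ell\eta$ of $\phi(y)$. Let

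$$B^*=z^0+(S+1)\rho\mathcal B .$$

**Lemma 5.1.** *Let $\phi$ be admissible. Then:*

1. *The expected number of evaluation points drawn is at most $N$.*
2. *The probability of returning a point which is not $(\delta,\varepsilon)$-stationary for $\phi$ is at most $\theta$.*
3. *The expected number of evaluation points drawn in a Borel set $Z$ is at most $N\operatorname{vol}(Z\cap B^*)/\operatorname{vol}(\rho\mathcal B)$.*

**Proof:** Call one pass through Steps 1–3 a *phase*. Consider one phase, conditionally on its past.

Let $\tilde v^k$ be defined like $v^k$, with $\phi$ in place of $\hat\phi$. By (L) and the choice of $\eta$,

$$\|v^k\|\le M,\qquad\|\tilde v^k\|\le M,\qquad\|v^k-\tilde v^k\|\le\varepsilon/16 .$$

By (9), the conditional mean of $\tilde v^k$ before $t^k$ and $h^k$ are drawn is

$$\mu^k=\int_0^1\nabla\bar\phi(z+td^k)\,dt\in\partial_\delta\phi(z).$$

It satisfies $\|\mu^k\|\le M$ and $(\mu^k)^Td^k=\bar\phi(z+d^k)-\bar\phi(z)$.

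Put $\zeta^k=\tilde v^k-\mu^k$, and put $\zeta^k=0$ for indices that are never reached. Both $\zeta^k$ and $(\zeta^k)^Td^k/\rho$ are martingale differences of norm at most $2M$. A sum of $K$ such differences in a Euclidean space has norm at least $t$ with probability at most $2\exp(-t^2/(8KM^2))$ [21, Theorem 3.5]. Hence, with probability at least $1-\theta'$,

$$\Big\|\sum_k\zeta^k\Big\|\le\frac{K\varepsilon}{16},\qquad\Big|\sum_k(\zeta^k)^Td^k\Big|\le\frac{K\rho\varepsilon}{16}.\tag{11}$$

Suppose that (11) holds and the algorithm stops. The vector $\mu=K^{-1}\sum_k\mu^k$ belongs to $\partial_\delta\phi(z)$, and $\|\mu-\bar v\|\le\varepsilon/8$. So $\mu^Td\ge-\rho\varepsilon$ on $D$. If $y\in Y$ and $\|y-z\|\le\delta$, then $(y-z)/3\in D$. Thus $z$ is $(\delta,\varepsilon)$-stationary.

Now suppose that (11) holds and a serious step is made. Let $\Theta_k$ be the optimal value in (10) for $k=1,\dots,K+1$. Then $\Theta_1=0$, and strong convexity gives

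$$\Theta_{k+1}\ge\min_d\Big\{\Theta_k+\frac u2\|d-d^k\|^2+(v^k)^Td\Big\}\ge\Theta_k+(v^k)^Td^k-\frac{M^2}{2u}.$$

Also $\Theta_{K+1}\le K\min_D\bar v^Td+u\rho^2/2$. Summing and using $M/\sqrt K\le\varepsilon/16$, we obtain

$$\frac1K\sum_k(v^k)^Td^k\le-\frac{\rho\varepsilon}2+\frac{\rho M}{\sqrt K}\le-\frac7{16}\rho\varepsilon .$$

Together with (11) and the bound on $v^k-\tilde v^k$, this gives

$$\frac1K\sum_k\big(\bar\phi(z+d^k)-\bar\phi(z)\big)\le-\frac5{16}\rho\varepsilon.\tag{12}$$

The left side is the expected change of $\bar\phi$ in Step 3. It is at most $\rho M$ even when (11) fails.

Consider the at most $S$ phases following one execution of Step 0. Let $\pi$ be the probability that $S$ serious steps are made. Each of these phases then makes a serious step with probability at least $\pi$. The total decrease of $\bar\phi$ is at most $\Delta$, so (12) implies

$$-\Delta\le-\tfrac5{16}\rho\varepsilon S\pi+S\theta'\rho(M+\varepsilon).$$

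Thus $\pi\le\frac{16}5\big(\frac18+\frac1{32}\big)=\frac12$. The expected total number of phases started is therefore at most $2S$. Each phase draws at most $2K$ points, which proves the first assertion. The probability that (11) fails in some phase is at most $2S\theta'\le\theta$, which proves the second.

Finally, given the past and $t^k$, each of the points $y^k\pm h^k$ is uniformly distributed in a ball of radius $\rho$ inside $B^*$. This and the first assertion give the third. □

The third assertion holds for each fixed $a$, so the set $Z$ may depend on $a$. This allows us to apply (6) to the points chosen by the algorithm, at the price of a factor $(S+1)^m$. By (8), only the logarithm of this factor enters the work.

**Theorem 5.2.** *Assume (C), (MF), (V) and (L), and use the evaluation rule of Section 4.*

1. *For every fixed $a$ and every measurable $\phi$ with $\phi_o\le\phi\le\phi_p$, the probability that the algorithm returns a point which is not $(\delta,\varepsilon)$-stationary for $\phi$ is at most $\theta$.*
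2. *Assume also (P). Then the algorithm terminates almost surely. With probability at least $1-\theta$, its output is $(\delta,\varepsilon)$-stationary simultaneously for all functions between $\phi_o$ and $\phi_p$. The expected number of oracle calls is $O(n^2N\Lambda)$, where*
$$\Lambda=m\ln(S+1)+\ln\Big(2+\frac{nR}r+\frac{nR}\eta+\frac V{\sigma R}\Big).$$
*Here probability and expectation refer to both $a$ and the algorithm.*

**Proof:** Every $\phi$ in the first assertion is admissible by Theorem 2.2. So this assertion follows from Lemma 5.1.

For the second, let $\kappa_0,\kappa_1,\dots$ be the values of $\kappa$ in an evaluation, let $\alpha_j=\kappa_jV/R^2$, and put

$$L_j=\ln(1/\kappa_j)=2^jL_0 .$$

In round $j$, each objective function to be minimized varies on $X(y)$ by at most $V+2R\beta+\alpha_jR^2\le3V$. The required accuracy is $\kappa_jV$. Since $nR/r\le1/\kappa_0$, the bound (8) shows that round $j$, including a possible Step 3, costs $O(n^2L_j)$ oracle calls.

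Round $j+1$ is needed only at points of $Z_{\alpha_j}(a)$. Apply Lemma 5.1 for fixed $a$, then average over $a$ using Fubini's theorem and (6). The expected number of evaluations reaching round $j+1$ is at most

$$N\min\{1,He^{-L_j}\},\qquad H=\frac{384\,n^2RV\,(S+1)^m}{\sigma\eta^2}.$$

Consequently, the expected number of oracle calls is

$$O\Big(n^2N\Big(L_0+\sum_{j\ge0}L_j\min\{1,He^{-L_j}\}\Big)\Big).$$

Let $L^*=\max\{L_0,2\ln H\}=O(\Lambda)$. The terms with $L_j\le L^*$ add up to at most $2L^*$. The remaining ones add up to at most $\sum_jL_je^{-L_j/2}=O(1)$. This proves the bound, and with it almost sure termination.

By the first assertion, the output is stationary for $\phi_o$ with probability at least $1-\theta$. By Theorem 2.2, almost surely all functions between $\phi_o$ and $\phi_p$ agree almost everywhere. They then have the same stationary points. □

For $\delta\le R$, $\varepsilon\le\ell$ and $\Delta\ge\delta\varepsilon$, we have $N=\tilde O(m^2\ell^2R^2\Delta/(\delta\varepsilon)^3)$. This gives the bound in the introduction. Since $\sigma$ occurs only inside a logarithm, the bound stays polynomial for exponentially small perturbations.

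If $\sigma$ is known, one fixed regularized problem is enough.

**Corollary 5.3.** *Assume (C), (MF), (V), (L) and (P), and fix*

$$0<\alpha\le\alpha^*:=\frac{\theta\sigma\eta^2}{384\,n^2R^3N\,(S+1)^m}.$$

*Run the bundle algorithm with $\hat\phi=G_\alpha$. It solves problem (3) at most $N$ times in expectation. With probability at least $1-3\theta$, it returns a point which is $(\delta,\varepsilon)$-stationary for $G_\alpha$ and for all functions between $\phi_o$ and $\phi_p$.*

**Proof:** The function $G_\alpha$ is admissible for this rule. By Lemma 5.1, the expected number of evaluations is at most $N$, and the output fails to be stationary for $G_\alpha$ with probability at most $\theta$.

Consider a second rule which agrees with the first outside $Z_\alpha(a)$ and never returns on $Z_\alpha(a)$. By Theorem 2.2, $\phi_o$ is admissible for it. With the same random numbers, the two runs coincide unless a point of $Z_\alpha(a)$ is drawn. By Lemma 5.1 and (6), this has probability at most $\theta$. The second run returns a nonstationary point of $\phi_o$ with probability at most $\theta$. The third assertion of Theorem 2.2 completes the proof. □

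*Remark 5.4.* Assumption (P) cannot be omitted from the second part of Theorem 5.2. Take $a=0$, $f=0$, $X(y)=[0,1]$, $Y=\mathbb R$ and $F(x,y)=2x+\sqrt{1+(y-x)^2}$. For small tolerances, the stationary points of $\phi_o$ lie near $0$ and those of $\phi_p$ lie near $1$.

*Remark 5.5.* The proof of Theorem 5.2 also covers a lower level given by a variational inequality on $X(y)$ with operator $A(x,y)+a$, where $A$ is bounded, continuous and monotone in $x$. Call $x'\in X(y)$ a $\gamma$-solution if
$$(A(x,y)+a)^T(x'-x)\le\gamma\quad\text{for all }x\in X(y),$$
and use $2\alpha R^2$-solutions in the test. Inequality (5) holds whenever $x''$ is an exact solution. Hence (6) remains valid and all exact solutions lie in the box (7). For $\hat x$, take the projection of the centre of this box onto $R\mathcal B$, and evaluate $F$ there. The ellipsoid method with certificates [19] replaces (8), with $V\ge2R\sup\|A+a\|$ and a higher power of $n$.

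## 6. The size of the regularization parameter

At a fixed point $y$, a polynomially small $\alpha$ suffices by (6). One might therefore suspect that the factor $(S+1)^m$ in Corollary 5.3 comes only from the proof. We show that a factor of this kind is needed, whichever algorithm is applied to (4).

**Theorem 6.1.** *There is an absolute constant $C$ with the following property. For all integers $q\ge k\ge3$, there is a problem with $n=1$, $m=2k+1$, $Y=\mathbb R^m$, $X(y)=[-R,R]$ and $F,f\in C^\infty$ which satisfies (C), (MF), (V) and (L) for $|a|\le1$, with $r=R\geq1$. The constants $R,V,\ell,\Delta$ (for $z^0=0$) and the second derivatives of $f$ on the feasible set are at most $Cq^{10}$. For $\delta=\varepsilon=10^{-5}/q$ and every $a\in[-1,1]$:*

1. *Problem (2) has a unique solution $x(y)$ for each $y$. At every $(\delta,\varepsilon)$-stationary point $z$ of $\phi=\phi_o=\phi_p$,*
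$$0<\nabla^2_{xx}f(x(z),z)\le q^{-k}.$$
2. *If $\alpha\ge q^{-k}$, then no point is $(\delta,\varepsilon)$-stationary for both $\phi$ and $G_\alpha$.*

In the construction, stationarity forces the leader's variables to record about $k$ digits of $a$ in base $q$. The lower level is then almost flat at its solution. The variables are activated one after another, as in the chain constructions used for lower bounds in nonconvex optimization [5]. Below, $C$ denotes varying absolute constants.

**The upper level.** Write $y=(y_0,y_1,\dots,y_k)\in\mathbb R\times(\mathbb R^2)^k$ and $\tau=1/(8q)$. For $b\in\mathbb R$ put

$$T_0(b)=b,\qquad T_i(b)=(\cos q^ib,\ \sin q^ib)\quad(1\le i\le k),\qquad s_i(y,b)=\|y_i-T_i(b)\|.$$

For $1\le i\le k+1$ we have

$$s_j(y,b)\le4\tau\ \text{ and }\ s_j(y,b')\le4\tau\ \text{ for all }j<i\quad\Longrightarrow\quad|b-b'|\le2q^{-i}.\tag{13}$$

This is clear for $i=1$. If $|b-b'|\le2q^{-i}$, then the angle $q^i|b-b'|$ is less than $\pi$. If the corresponding chord has length at most $8\tau=1/q$, this angle is at most $\pi/(2q)\le2/q$. This is the induction step.

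Fix a nonincreasing function $\chi\in C^\infty(\mathbb R)$ with $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[2,\infty)$. Let $c(t)=\int_0^t(1-\chi(t'/2))\,dt'$, and define

$$P_i=\prod_{j<i}\chi\Big(\frac{s_j}\tau\Big),\qquad Q_i=\prod_{j<i}\chi\Big(\frac{s_j}{2\tau}\Big),\qquad\nu=\sum_{i=1}^kq^iQ_i,$$

$$\Phi(y,b)=\sqrt{1+s_0^2}+\sum_{i=1}^k\Big(c(\|y_i\|)-\frac{P_i}{1+s_i^2}\Big).$$

These functions are smooth, and $\Phi\ge-k$. The derivative of $P_i/(1+s_i^2)$ with respect to $b$ is bounded by $Cq^i$ and vanishes unless $Q_i=1$. Using also $k\le q$, we get

$$|\nabla_b\Phi|\le1+C\nu,\qquad\|\nabla_y\Phi\|\le Cq^3.\tag{14}$$

**Lemma 6.2.** *Let $b(\cdot)$ be a function on $B_\delta(z)$, and suppose that $i$ is the first index with $s_i(z,b(z))>\tau/2$. Assume*

$$\|T_j(b(y))-T_j(b(z))\|\le\delta\qquad\text{for all }j\le i,\ y\in B_\delta(z).$$

*Then some unit vector $e$ satisfies $e^T\nabla_y\Phi(y,b(y))\ge\tau/1600$ for all $y\in B_\delta(z)$, where $\nabla_y$ is the partial gradient.*

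**Proof:** Let $e$ be the unit vector in block $i$ with the direction of $z_i-T_i(b(z))$. On the ball, each vector $y_j-T_j(b(y))$, $j\le i$, differs from its value at $z$ by at most $2\delta\le\tau/4$. Hence $s_j\le\tau$ for $j<i$ and $s_i\ge\tau/4$. The angle between $e$ and $y_i-T_i(b(y))$ is at most $\pi/6$, so the derivative of $s_i$ along $e$ is at least $\sqrt3/2$.

The terms of $\Phi$ with index less than $i$ do not depend on $y_i$. Those with index greater than $i$ are nondecreasing in $s_i$. It remains to estimate the term with index $i$. For $i=0$, its derivative is at least $\frac{\sqrt3}2s_0/\sqrt{1+s_0^2}\ge\tau/1600$.

Let $i\ge1$, so that $P_i=1$. If $c'(\|y_i\|)\neq0$, then $\|y_i\|\ge2$. The angle between $y_i$ and $y_i-T_i(b(y))$ is then at most $\pi/6$, and that between $y_i$ and $e$ is at most $\pi/3$. The derivative of the term is therefore at least

$$\frac{c'(\|y_i\|)}2+\frac{\sqrt3\,s_i}{(1+s_i^2)^2}.$$

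If $\|y_i\|\ge4$, the first summand equals $1/2$. Otherwise $\tau/4\le s_i\le5$, and the second is at least $\tau/1600$. □

**The lower level.** Let $A=C_0q^5$, where the absolute constant $C_0$ will be chosen large, and put

$$\xi(y,b)=A-b+\int_b^\infty\nu(y,t)\,dt .$$

By (13), for fixed $y$ the function $Q_i(y,\cdot)$ and its derivatives vanish outside a set of diameter at most $2q^{-i}$. Also $\|\nabla_yQ_i\|\le Ckq$ and $\|\nabla^2_{yy}Q_i\|\le Ckq^2$. Therefore

$$\int_{\mathbb R}\nu(y,t)\,dt\le2k,\qquad\|\nabla_y\xi\|\le Cq^3,\qquad\|\nabla^2_{yy}\xi\|\le Cq^4.\tag{15}$$

The constants in (14) and (15) do not depend on $C_0$. Since $\nabla_b\xi=-(1+\nu)$, the function $\xi(y,\cdot)$ has a smooth inverse $B(\cdot,y)$ on $\mathbb R$. Define

$$f(x,y)=-\int_0^xB(t,y)\,dt,\qquad F(x,y)=\Phi(y,B(x,y)),\qquad R=2A .$$

**Proof of Theorem 6.1:** With $\nu$ and $\xi$ evaluated at $b=B(x,y)$, we have

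$$\nabla^2_{xx}f=-\nabla_xB=\frac1{1+\nu},\qquad\nabla_yB=\frac{\nabla_y\xi}{1+\nu}.\tag{16}$$

Thus $f$ is strictly convex in $x$. By (14)–(16), $F$ is Lipschitz with constant $Cq^3$. Since $|B(x,y)|\le|x|+A+2k$, we can take $V\le CA^2$ and $\Delta\le CA$. The substitution $t=\xi(y,b)$ gives

$$\nabla_yf(x,y)=\int_{B(0,y)}^{B(x,y)}\nabla_y\xi(y,b)\,db .$$

The interval of integration has length at most $|x|$. Differentiating gives $\|\nabla^2_{yy}f\|\le C(Aq^4+q^6)$. This proves the bounds on the data.

For $\alpha\ge0$, let $b(y)$ be the unique solution of

$$b=a+2\alpha\,\xi(y,b).\tag{17}$$

If $\alpha>0$, then $b(y)>a$, because $\xi(y,a)>0$ and $\xi(y,\cdot)$ is decreasing. In all cases

$$0<\xi(y,b(y))\le\xi(y,a)\le A+1+2k<R.$$

Equation (17) is the optimality condition $\nabla_xf+a+2\alpha x=0$ at $x=\xi(y,b(y))$. Hence

$$x(y)=\xi(y,a),\qquad\phi(y)=\Phi(y,a),\qquad G_\alpha(y)=\Phi(y,b(y)).$$

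Let $z$ be $(\delta,\varepsilon)$-stationary for $\phi$. Since $\varepsilon<\tau/1600$, Lemma 6.2 with the constant function $a$ and Theorem 3.2 show that

$$s_j(z,a)\le\tau/2\qquad\text{for all }j.\tag{18}$$

In particular $\nu(z,a)\ge q^k$, and (16) gives the first assertion.

Now let $\alpha\ge q^{-k}$. We show that $z$ is not stationary for $G_\alpha$. Let $y\in B_\delta(z)$, so that $s_j(y,a)\le\tau$ for all $j$. Differentiating (17) gives

$$\|\nabla b\|=\frac{2\alpha\|\nabla_y\xi\|}{1+2\alpha(1+\nu)}\le\frac{b-a}{\xi}\,\|\nabla_y\xi\|.$$

The gradient $\nabla_y\xi(y,b)$ vanishes for $b\ge y_0+4\tau$. For smaller $b$ we have $b-a\le5\tau\le1$ and $\xi\ge A/2$. Therefore

$$\|\nabla b(y)\|\le\lambda\min\{b(y)-a,\,1\},\qquad\lambda=Cq^3/A .\tag{19}$$

Take $C_0$ so large that $\lambda\le1/4$. Then $b(y)-a\le e^{\lambda\delta}(b(z)-a)\le2(b(z)-a)$ on the ball.

If $b(z)\le2$, then $\xi(z,b(z))\ge A/2$, and (17) gives $b(z)-a\ge\alpha A$. Otherwise $b(z)-a>1$. In both cases

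$$b(z)-a\ge q^{-k}>2q^{-k-1}.$$

By (13) and (18), there is a first index $i$ with $s_i(z,b(z))>\tau/2$. If $i\ge1$, then (13) also gives $b(z)-a\le2q^{-i}$. Hence (19) yields $\|\nabla b\|\le q^{-i}$ on the ball, and it yields the same for $i=0$. Since $T_j$ has Lipschitz constant $q^j$, Lemma 6.2 applies. We obtain a unit vector $e$ with

$$e^T\nabla G_\alpha(y)\ge\frac\tau{1600}-|\nabla_b\Phi(y,b(y))|\,\|\nabla b(y)\|\qquad\text{on }B_\delta(z).$$

If $Q_l(y,b(y))\ne0$, then $b(y)-a\le2q^{-l}$ by (13). Thus $(b(y)-a)\,\nu(y,b(y))\le2k$. By (14) and (19),

$$|\nabla_b\Phi|\,\|\nabla b\|\le\lambda(1+Ck)\le\frac C{C_0q}\le\frac\tau{3200}$$

for sufficiently large $C_0$. So $e^T\nabla G_\alpha\ge\tau/3200>\varepsilon$ on $B_\delta(z)$, and $z$ is not $(\delta,\varepsilon)$-stationary for $G_\alpha$. □

For these problems, let $a$ be uniform on $[0,1]$ and let $\theta=1/10$. Corollary 5.3 gives $\ln(1/\alpha^*)=O(m\ln q)$. Theorem 6.1 shows that its conclusion requires $\ln(1/\alpha)>\frac{m-1}2\ln q$. The two bounds agree up to an absolute constant factor.

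## 7. Conclusions

Under (C), (MF), (V) and (L), one small random linear perturbation of a convex lower level makes approximate Goldstein stationarity attainable with polynomially many oracle calls in expectation. The computed point serves the optimistic and the pessimistic problem at once, and it may lie at a jump of their objective functions.

In the worst case the regularization parameter must be exponentially small in the number of upper level variables. The algorithm remains polynomial because the cost of its lower level solver is logarithmic in the inverse accuracy, and the test of Section 2 detects when a larger parameter is enough. We have not shown that the powers of $n$, $m$ and $1/(\delta\varepsilon)$ in Theorem 5.2 are optimal.

## References

1. N. Agarwal, A. Gonen, and E. Hazan, "Learning in non-convex games with an optimization oracle," in Conference on Learning Theory, 2019.
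2. B. Bank, J. Guddat, D. Klatte, B. Kummer, and K. Tammer, Non-Linear Parametric Optimization, Akademie-Verlag: Berlin, 1982.
3. R. Beier and B. Vöcking, "Typical properties of winners and losers in discrete optimization," SIAM Journal on Computing, vol. 35, pp. 855–881, 2006.
4. S. Bubeck, "Convex optimization: Algorithms and complexity," Foundations and Trends in Machine Learning, vol. 8, pp. 231–357, 2015.
5. Y. Carmon, J.C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," Mathematical Programming, vol. 184, pp. 71–120, 2020.
6. H. Chen, J. Li, and A.M.-C. So, "Set smoothness unlocks Clarke hyper-stationarity in bilevel optimization," preprint, 2025.
7. L. Chen, J. Xu, and J. Zhang, "On finding small hyper-gradients in bilevel optimization: Hardness results and improved analysis," in Conference on Learning Theory, 2024. arXiv:2301.00712.
8. F.H. Clarke, Optimization and Nonsmooth Analysis, Wiley: New York, 1983.
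9. F.H. Clarke, Yu.S. Ledyaev, R.J. Stern, and P.R. Wolenski, Nonsmooth Analysis and Control Theory, Springer: New York, 1998.
10. A. Cutkosky, H. Mehta, and F. Orabona, "Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion," in International Conference on Machine Learning, 2023.
11. S. Dempe, "A bundle algorithm applied to bilevel programming problems with non-unique lower level solutions," Computational Optimization and Applications, vol. 15, pp. 145–166, 2000.
12. Yu.M. Ermoliev, V.I. Norkin, and R.J.-B. Wets, "The minimization of semicontinuous functions: Mollifier subgradients," SIAM Journal on Control and Optimization, vol. 33, pp. 149–167, 1995.
13. A.A. Goldstein, "Optimization of Lipschitz continuous functions," Mathematical Programming, vol. 13, pp. 14–22, 1977.
14. X. Jiang, J. Li, J. Bi, M. Hong, and S. Zhang, "A correspondence-driven approach for bilevel decision-making with nonconvex lower-level problems," arXiv:2509.01148, 2025.
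15. P. Khanduri et al., "Linearly constrained bilevel optimization: A smoothed implicit gradient approach," in International Conference on Machine Learning, 2023.
16. G. Kornowski and O. Shamir, "An algorithm with optimal dimension-dependence for zero-order nonsmooth nonconvex stochastic optimization," Journal of Machine Learning Research, vol. 25, 2024.
17. Z. Lu and S. Mei, "First-order penalty methods for bilevel optimization," SIAM Journal on Optimization, vol. 34, pp. 1937–1969, 2024.
18. S. Masiha, Z. Shen, N. Kiyavash, and N. He, "Superquantile-Gibbs relaxation for minima-selection in bilevel optimization," arXiv:2505.05991, 2025.
19. A. Nemirovski, S. Onn, and U.G. Rothblum, "Accuracy certificates for computational problems with convex structure," Mathematics of Operations Research, vol. 35, pp. 52–78, 2010.
20. Yu. Nesterov, "Primal-dual subgradient methods for convex problems," Mathematical Programming, vol. 120, pp. 221–259, 2009.
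21. I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," Annals of Probability, vol. 22, pp. 1679–1706, 1994.
22. M. Solla and J.O. Royset, "Optimistic bilevel optimization with composite lower-level problem," arXiv:2602.05417, 2026.
23. D.A. Spielman and S.-H. Teng, "Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time," Journal of the ACM, vol. 51, pp. 385–463, 2004.
24. A.S. Suggala and P. Netrapalli, "Online non-convex learning: Following the perturbed leader is optimal," in Algorithmic Learning Theory, 2020.
25. P.M. Vaidya, "A new algorithm for minimizing convex functions over convex sets," Mathematical Programming, vol. 73, pp. 291–341, 1996.
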